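# Generic Divergence and a Mesh Threshold for Hald's Newton-Moser Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hald computed an invariant torus of a reversible mechanical system by the contraction method, by Moser's inverse-free method and by a quadratic variant of it, the last two started from the identity operator. We ask when these iterations converge. For Diophantine frequencies and a Baire generic even entire potential, we prove that the contraction method and the variant, started at zero, do not converge to a torus in any complex strip. For a fixed nondegenerate potential, all three fail in this sense for a generic entire initial guess. For nondegenerate trigonometric potentials on a fine mesh, we find the asymptotically exact coupling at which each iteration loses stability, provided the smallest divisor does not lie at the edge of the frequency box. This coupling is proportional to the smallest divisor. It is the same for the variant as for the contraction method, and $\sqrt2$ times larger for Moser's original method.

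## 1. Introduction

We study three iterations for finding quasi-periodic solutions of

$$\mathcal I\ddot\theta+k\nabla V(\theta)=0,\qquad V(\theta)=-\sum_l c_l\cos(l\cdot\theta). \tag{1.1}$$

Here $\theta$ has $d\ge2$ components, $\mathcal I$ is a positive definite matrix, and $l$ runs over one vector from each pair $\pm l\ne0$ in $\mathbb Z^d$. We call $V$ *nondegenerate* if the $l$ with $c_l\neq0$ span $\mathbb R^d$.

Let $\omega\cdot l\ne0$ for all integer $l\ne0$, and put $f=\mathcal I^{-1}\nabla V$ and $L=-(\omega\cdot\partial_\xi)^2$. An odd periodic function $w$ yields solutions $\theta=\xi+w(\xi)$, $\dot\xi=\omega$, if

$$F(w)=w-kL^{-1}f(\xi+w)=0. \tag{1.2}$$

The iterations are $w_{n+1}=w_n-A_nF(w_n)$, with $A_0=I$ and one of the rules

$$A_{n+1}=I, \tag{C}$$

$$A_{n+1}=2A_n-A_nF'(w_n)A_n, \tag{M}$$

$$A_{n+1}=2A_n-A_nF'(w_{n+1})A_n. \tag{H}$$

The first is the contraction method. The second is due to Moser [9], and the third to Ulm [13] and Hald [6]. Near a simple root in finite dimensions, (M) has order $1.62\ldots$ and (H) has order 2.

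Hald applied all three, with $w_0=0$, to two discs joined by a spring, discretized on an $N\times N$ mesh, see [6, Section 6]. Method (C), which the theory discards, converged along with the other two. For $k=0.025$ all three converged for $N=4$ and $8$, and all three diverged for $N=16$. This suggests a question. Do (M) and (H), in this form, cope with small divisors any better than (C), and at which $k$ does each break down?

The convergence theorems in [4, 6, 13, 14] give sufficient conditions only. For (C) on a mesh, Hald's condition bounds $k$ by a multiple of the *square* of the smallest divisor. For the continuous problem, the usual objection to (C) is that its estimates lose regularity at each step, and the fixed point schemes of [1, 5] iterate other maps. This objection does not prove divergence. Indeed, the expansion of the root in powers of $k$ contains terms of factorial size [2] and converges nevertheless [3, 8]. We know of no earlier proof of divergence for these iterations with Diophantine frequencies and analytic data, and of no sharp threshold.

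In Section 2 we prove generic divergence for the continuous problem. In Section 3 we describe $F'$ on a mesh. The two sides of the threshold are treated in Sections 4 and 5, and in Section 6 we return to the discs. All results concern the iterations above, with $A_0$ equal or close to $I$. They do not bear on Moser's existence proof in [9], which composes changes of variables.

## 2. The Continuous Problem

We measure the values of $w$ with the scalar product $a^T\mathcal Ib$. Then

$$W=f'=\sum_lW_l\cos(l\cdot\theta),\qquad W_l=c_l\,\mathcal I^{-1}ll^T,$$

is symmetric, and $F'(w)=I-K(w)$ with $K(w)=kL^{-1}W(\xi+w)$. We write $\overline W(w)$ for the mean of $W(\xi+w)$.

If $w_0=0$, every method gives $w_1=ku$, where $u=L^{-1}f$. Since $W_l^2=c_l(l^T\mathcal I^{-1}l)W_l$, the function $W'(\xi)[u(\xi)]=-\sum_l W_l\sin(l\cdot\xi)\,(l\cdot u)$ has mean $-G$, where

$$G=\frac12\sum_l\frac{W_l^2}{(\omega\cdot l)^2}. \tag{2.1}$$

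For nondegenerate $V$ this matrix is positive definite.

In this section we assume $|\omega\cdot l|\ge c|l|^{-\tau}$ for $l\ne0$. For a function with Fourier coefficients $v_l$, put $\|v\|_r=\sum|v_l|e^{r|l|}$. Let $\mathcal V$ be the Fréchet space of real potentials (1.1) for which all these norms are finite, and $\mathcal X$ the corresponding space of real odd functions $w$.

The norms are submultiplicative. Hence $f$, $W$ and $W'$, evaluated at $\xi+w$, are bounded in $\|\cdot\|_r$ in terms of $\|w\|_r$ and one norm of $V$. Moreover

$$\|L^{-1}v\|_{r-\sigma}\le C\sigma^{-2\tau}\|v\|_r. \tag{2.2}$$

Thus each $w_n$ lies in $\mathcal X$, depends continuously on $V$ and $w_0$, and is an entire function of the parameter along any line of such data.

A *torus* is an odd real analytic root $w$ of (1.2) for which $I+\partial w$ is everywhere invertible. We say that the iterates *converge* to it if $\|w_n-w\|_r\to0$ for some $r>0$.

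**Theorem 1.** Let $\omega$ be Diophantine and $k\neq0$.

(a) Let $w_0=0$. For all $V\in\mathcal V$ outside a set of first category, neither (C) nor (H) converges to a torus.

(b) Let $V\in\mathcal V$ be nondegenerate. For all $w_0\in\mathcal X$ outside a set of first category, none of (C), (M), (H) converges to a torus.

*Remark.* A torus exists for all $V$ near zero in $\mathcal V$, see [9, Chap. V], so the failure lies with the iterations. We do not prove (a) for method (M), and the theorem does not decide any single pair $V,w_0$. Category arguments for divergence go back to Siegel [12], and bounds along complex lines of data were used by Pérez-Marco [10], both for normal forms. The Riccati identity in Step 1 is classical, compare [11]. Step 3 adapts the device of Pólya peaks.

*Proof.* **Step 1.** We show that $\overline W(w)$ is invertible if $w$ is a torus and $V$ is nondegenerate. Let $D=\omega\cdot\partial$ and $P=I+\partial w$, so that $D^2P+kW(\xi+w)P=0$. The matrix $P^*DP-(DP)^*P$ is annihilated by $D$ and is odd, hence it vanishes. Therefore $S=(DP)P^{-1}$ is symmetric, and

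$$DS+S^2+kW(\xi+w)=0.$$

If $\overline W(w)b=0$, taking means gives $Sb\equiv0$, and then $W(\xi+w)b\equiv0$. The map $\xi\mapsto\xi+w$ is onto, so $W_lb=0$ for all $l$, and $b=0$.

**Step 2.** By the *datum* we mean $V$ in case (a) and $w_0$ in case (b). Put $n_0=1$ in case (a) and $n_0=0$ in case (b). In case (b) we may assume that a torus exists.

For $n\ge n_0$, the function $\det\overline W(w_n)$ of the datum is not identically zero. In case (a), take the potential $zV$ with $V$ nondegenerate and $z$ small. Then $w_n=zku+O(z^2)$, and the mean is $-z^2kG+O(z^3)$. In case (b), take for $w_0$ a long partial sum of the Fourier series of a torus, and use Step 1 and continuity. Since the determinant is analytic along lines, its zero set is nowhere dense. The degenerate potentials are also nowhere dense.

By Step 1, a datum outside these sets whose iterates converge to a torus belongs to one of the closed sets

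$$E_m=\{\,\|w_n\|_{2/m}\le m\text{ for all }n,\quad |\overline W(w_n)b|\ge|b|/m\text{ for all }b\text{ and }n\ge n_0\,\}.$$

It suffices to show that $E_m$ has no interior point. Suppose that it has one, and put $r=1/m$. We will perturb this datum at one frequency $j$ and obtain incompatible bounds for the response. Constants do not depend on $j$ or $n$.

**Step 3.** Let $\phi(x)=\max(x,x^{2\tau+1})$. For $Q\ge1$, let $j$ minimize $(\omega\cdot l)^2\phi(|l|/Q)$ over $l\ne0$. The minimum exists by the Diophantine condition. Put $h=|j|$ and $\delta=|\omega\cdot j|$. Dirichlet's theorem gives $\inf(\omega\cdot l)^2|l|=0$, so $h\to\infty$ as $Q\to\infty$. From $\phi(xy)\le\phi(x)\phi(y)$ we get

$$\delta^2(\omega\cdot l)^{-2}\le\phi(|l|/h),\qquad\text{and in particular}\qquad\delta^2\le C/h. \tag{2.3}$$

Let $\sigma=\sqrt{\log h}/h$ and $\Delta(l)=\min(|l-j|,|l+j|)$. There is a number $\kappa\ge\delta^2$, tending to zero as $h\to\infty$, such that

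$$\frac{e^{-\sigma|l|}}{(\omega\cdot l)^2}\le\frac\kappa{\delta^2}\quad(l\ne0),\qquad\frac{e^{-\sigma\Delta(l)}}{(\omega\cdot l)^2}\le\frac\kappa{\delta^2}\quad(l\ne0,\pm j). \tag{2.4}$$

The first bound holds because $\sup_x\phi(x)e^{-x\sqrt{\log h}}\to0$. For the second, write $l=\pm j+l'$ with $|l'|=\Delta(l)=xh$. If $x\le\frac14$, then (2.3) gives $|\omega\cdot l'|\ge2\delta$. Hence $|\omega\cdot l|\ge\frac12|\omega\cdot l'|$, and the first bound applies after enlarging $\kappa$. If $x>\frac14$, we use that $\phi(1+x)e^{-x\sqrt{\log h}}\to0$ uniformly.

**Step 4.** Let $b$ be the unit vector along $\mathcal I^{-1}j$. In case (a) we add $se^{-\rho h}b\sin(j\cdot\theta)$ to $f$, which changes $V$ by a multiple of $\cos(j\cdot\theta)$. In case (b) we add $se^{-\rho h}b\sin(j\cdot\xi)$ to $w_0$. We fix $\rho$ so large that, for all large $h$, the datum stays in $E_m$ for $-1\le s\le1$, and the perturbation is small for complex $|s|\le2$ in the norms needed below. A dot will denote $e^{\rho h}\partial_s$ at $s=0$.

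Write $K_i=K(w_i)$. The operator $A_n$ is a polynomial in the $K_i$ of degree $p_n$, where $p_n=0$ for (C) and $p_n=2^n-1$ otherwise. By induction, the moduli of its coefficients have sum at most $4^{p_n}$. Put $q_n=\sum_{i<n}(p_i+1)$, which is $n$ or $2^n-1$. We claim that, uniformly in $j$,

$$\log\|\dot w_n\|_0\le\rho h+o(q_n\log q_n)\qquad(n\to\infty). \tag{2.5}$$

Let $r_n=r+r/(n+1)$ and $a_0=1$. Suppose that $\|w_i\|_{r_i}\le em$ for $i\le n$ whenever $s=\cos z$ with $|\operatorname{Im}z|\le a_n$. This is true for $n=0$. Each monomial of $A_nF(w_n)$ contains at most $p_n+1$ factors $L^{-1}$. Dividing the loss $r_n-r_{n+1}$ equally among them, we obtain from (2.2), for the same $z$,

$$\log\|w_{n+1}\|_{r_{n+1}}\le\Theta_n=C(p_n+1)\log\big((n+2)(p_n+1)\big).$$

For real $z$ the norm is at most $m$. By the three lines theorem it is at most $em$ for $|\operatorname{Im}z|\le a_{n+1}=a_n/\Theta_n$, so the induction continues.

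Cauchy's estimate now gives $\|\partial_sw_n\|_0\le em/a_n$ at $s=0$. The quantity $\log(1/a_n)$ is $O(n\log\log n)$ for (C) and $O(n^2)$ otherwise. This proves (2.5).

**Step 5.** For a lower bound we use norms that discount frequencies far from $\pm j$. For $0\le i\le r/\sigma$ let

$$[v]_i=\sup_l|v_l|e^{-i\sigma\Delta(l)}.$$

For any matrix function $\Psi$, the triangle inequality and (2.4) give

$$[\Psi v]_i\le\|\Psi\|_r[v]_i,\qquad[L^{-1}v]_{i+1}\le\delta^{-2}[v]_i. \tag{2.6}$$

Let $\mathcal C_i(\gamma)$ be the cone of odd $v$ with $|v_l|\le\gamma e^{i\sigma\Delta(l)}|v_j|$ for $l\ne\pm j$. If $v\in\mathcal C_i(\gamma)$ and $\gamma\le1$, the $j$-th coefficient of $W(\xi+w_n)v$ differs from $\overline W(w_n)v_j$ by at most $C(\gamma+e^{-rh})|v_j|$. By (2.4), the coefficients of $K_nv$ at $l\neq\pm j$ are at most $C\kappa\delta^{-2}e^{(i+1)\sigma\Delta(l)}|v_j|$.

We fix a small $\gamma$ and put $\lambda=|k|/(4m\delta^2)$. For large $h$, $n\ge n_0$ and odd $z$ we conclude that

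$$v\in\mathcal C_i(\gamma),\ \ [z]_{i+1}\le3|v_j|\quad\Longrightarrow\quad K_nv+z\in\mathcal C_{i+1}(\gamma/2),\ \ |(K_nv+z)_j|\ge\lambda|v_j|. \tag{2.7}$$

For (M) and (H) we have $A_{n+1}v=A_n(KA_nv+2v-A_nv)$, with $K=K_n$ and $K=K_{n+1}$ respectively. Method (H) does not use $K_0$, so (2.7) is available in all cases of the theorem. By induction, $A_n$ with $n\ge1$ maps $\mathcal C_i(\gamma)$ into $\mathcal C_{i+p_n}(\gamma/2)$ and multiplies $|v_j|$ by at least $\lambda^{p_n}$.

Let $x_n=|(\dot w_n)_j|$. We claim that, as long as $q_{n+1}\sigma\le r$,

$$\dot w_{n+1}\in\mathcal C_{q_{n+1}}(\gamma),\qquad x_{n+1}\ge\tfrac12\lambda^{p_n+1}x_n. \tag{2.8}$$

In case (a), $\dot w_1=k\delta^{-2}b\sin(j\cdot\xi)$. In case (b), $\dot w_1=K_0\,b\sin(j\cdot\xi)$. So (2.8) holds for $n=0$, and $x_1\ge\lambda/2$. For $n\ge1$ we differentiate the iteration:

$$\dot w_{n+1}=A_n\big(K_n\dot w_n-\dot w_n+kL^{-1}\dot f(\xi+w_n)\big)+\dot w_n-\dot A_nF(w_n). \tag{2.9}$$

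The functions $\dot f$ and $\dot W$ vanish in case (b). In case (a), since the $w_i$ are real,

$$[kL^{-1}\dot f(\xi+w_i)]_1\le2x_1,\qquad[\dot W(\xi+w_i)]_0\le Ch\le Cx_1.$$

For (C), the claim now follows from (2.7). For the other methods, the first term of (2.9) lies in $\mathcal C_{q_{n+1}}(\gamma/2)$, and its $j$-th coefficient has modulus at least $\lambda^{p_n+1}x_n$. The second term is negligible in comparison.

The third term is a combination, with total weight at most $p_n4^{p_n}$, of products

$$K\cdots K\,\dot K_i\,K\cdots K\,F(w_n),\qquad\dot K_i=kL^{-1}\big(W'(\xi+w_i)[\dot w_i]+\dot W(\xi+w_i)\big).$$

Let there be $\alpha$ factors $K$ to the left of $\dot K_i$ and $\alpha'$ to the right, so $\alpha+\alpha'+1\le p_n$. By the first part of (2.4), the function on which $\dot K_i$ acts has norm $\|\cdot\|_r$ at most $(C\kappa\delta^{-2})^{\alpha'+1}$. By (2.6) and $\delta^2\le\kappa$, the whole product has norm $[\cdot]_{q_{n+1}}$ at most

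$$(C\delta^{-2})^{\alpha+1}(C\kappa\delta^{-2})^{\alpha'+1}x_i\le(C\lambda)^{p_n+1}\kappa^{p_n-\alpha}x_i.$$

If $i=n$, the product comes from $A_{n-1}K_nA_{n-1}$, so $p_n-\alpha\ge2^{n-1}$. If $i<n$, then $x_i\le2\lambda^{-2^{n-1}}x_n$, and $\lambda^{-1}\le C\kappa$. Hence the third term is at most $(C\kappa)^{2^{n-1}}\lambda^{p_n+1}x_n$. It is negligible for large $h$, uniformly in $n$, and (2.8) follows.

Finally, take the largest $n$ with $q_n\sigma\le r$. Then $q_n$ is of order $h/\sqrt{\log h}$. By (2.8) and (2.3),

$$\log\|\dot w_n\|_0\ge q_n\log(\lambda/2)\ge q_n(\log h-C).$$

The right side of (2.5) is $o(q_n\log h)$. This contradiction proves the theorem. ∎

## 3. The Derivative on a Mesh

From now on $V$ is a nondegenerate trigonometric polynomial whose frequencies satisfy $|l|_\infty\le R$. No Diophantine condition is needed.

Following Hald, we consider (1.2) for odd real periodic functions on the mesh $(2\pi/N)\mathbb Z^d$. Frequencies are classes modulo $N$, and those with $j\equiv-j$ do not occur. For each other class we choose a representative with $|j|_\infty\le N/2$, taking opposite representatives for opposite classes. The operator $L$ multiplies the corresponding coefficient by $(\omega\cdot j)^2$.

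Let $\langle\cdot,\cdot\rangle$ be the mean over the mesh of the pointwise scalar product. Norms, adjoints and operator inequalities will refer to

$$(v,v')=\langle Lv,v'\rangle,\qquad\|v\|^2=(v,v).$$

In this product $F'(w)$ and all the $A_n$ are symmetric.

Let $\delta_N$ be the least value of $|\omega\cdot j|$ among the representatives, and $\delta_N'$ the least among those with $|j|_\infty<N/2-R$. With $g$ the largest eigenvalue of $G$, define

$$t=\frac{|k|\sqrt g}{\delta_N},\qquad t'=\frac{|k|\sqrt g}{\delta'_N},\qquad U=\{w:\ |w-ku|_\infty\le\eta|k|\}. \tag{3.1}$$

Thus $t'\le t$, with equality unless the smallest divisor lies at the edge of the box. The set $U$ consists of the functions that agree with the first iterate up to a small relative error. We write $o(1)$ for a quantity that tends to zero with $\eta+|k|+1/N$.

**Lemma 1.** If $\eta+|k|+1/N$ is small and $k\neq0$, there are an orthogonal projection $\Pi$ and operators $B=(I-\Pi)B\Pi$ and $\Gamma=\Pi\Gamma\Pi$, with $B^*B\le\Gamma$ and $\|\Gamma\|=t^2$, which have the following properties. Put

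$$J=I+\Gamma-B-B^*,\qquad\Sigma=I+\Gamma.$$

Then, uniformly in $t$ and in $w\in U$,

$$\|\Sigma^{-1/2}(F'(w)-J)\Sigma^{-1/2}\|=o(1), \tag{3.2}$$

$$K(0)=(1+o(1))(B+B^*)+Z,\qquad Z=(I-\Pi)Z(I-\Pi),\quad\|Z\|=o(1). \tag{3.3}$$

Moreover, some unit vector $v$ satisfies $\Gamma v=t'^2v$ and $\|Bv\|=(1-o(1))t'$.

*Remark.* Near the smallest divisor, if it is not at the edge, $J$ is essentially

$$\begin{pmatrix}1+t^2&-t\\-t&1\end{pmatrix}.$$

Its determinant is 1, which is the simplest of the cancellations used in [3]. The cancellation keeps this matrix invertible, but it does not keep the eigenvalues below 2.

*Proof.* Put $\beta=|k|^{1/3}+\delta_N'$, which is $o(1)$. Call a representative $j$ *resonant* if $|\omega\cdot j|\le\beta$, and let $\Pi$ project on these frequencies.

Two resonant frequencies cannot differ, modulo $N$, by a vector $l$ with $0<|l|_\infty\le2R$. Otherwise $|\omega\cdot(l+N\mu)|\le2\beta$ for some $\mu\in\{0,\pm1\}^d$, which is impossible for small $\beta$ and large $N$. Consequently the classes $j\pm l$, with $j$ resonant and $c_l\ne0$, are distinct and nonresonant, and none is its own opposite. Their divisors are at least $|\omega\cdot l|-\beta\ge\chi|\omega\cdot l|$, where $\chi=1-O(\beta)$. Define

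$$B=\chi kL^{-1}W(\xi)\Pi,\qquad\Gamma=k^2GL^{-1}\Pi.$$

By Parseval's identity and (2.1), $\|Bv\|^2\le k^2\langle G\Pi v,\Pi v\rangle=(\Gamma v,v)$. Clearly $\|\Gamma\|=t^2$.

Let $j$ attain $\delta_N'$ and let $Gb=gb$. The vectors $j\pm l$ are their own representatives, so their divisors are $|\omega\cdot l|+O(\beta)$. A multiple of $b\sin(j\cdot\xi)$ therefore satisfies the last assertion.

For $w\in U$ we have $W(\xi+w)=W(\xi)+kW'(\xi)[u]+O(\eta|k|+k^2)$. Write $v=y+z$ with $y=\Pi v$. The separation of the resonant frequencies gives $\langle Wy,y\rangle=0$ and $\langle W'[u]y,y\rangle=-\langle Gy,y\rangle$. With $|\cdot|$ the mean square norm, we obtain

$$k\langle W(\xi+w)v,v\rangle=-(\Gamma v,v)+2\chi^{-1}(Bv,v)+O\big((\eta+|k|)k^2|y|^2+k^2|y||z|+|k||z|^2\big).$$

Here $k^2|y|^2\le C(\Gamma v,v)$, $|z|\le\|v\|/\beta$ and $|(Bv,v)|\le(\Sigma v,v)$. Since $|k|/\beta^2=o(1)$, we get (3.2). The same splitting at $w=0$ gives (3.3), with factor $\chi^{-1}$ and $\|Z\|=O(|k|/\beta^2)$. ∎

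Since $(I-B)^{-1}=I+B$, we have

$$J=(I-B)^*(I-B)+(\Gamma-B^*B)\ge(1+t)^{-2}I. \tag{3.4}$$

Method (H) evaluates $F'$ only at $w_1,w_2,\dots$. Method (M) first forms $A_1=I+K(0)$ and then does the same. We therefore call $A_0$ the *starting operator* of (H), and $A_1$ that of (M). We put

$$\bar A=I,\quad t_*=1/\sqrt2\quad\text{for (C) and (H)},\qquad\bar A=I+B+B^*,\quad t_*=1\quad\text{for (M)}.$$

For bounded $t$ the starting operator is $\bar A+o(1)$, and $F'=J+o(1)$ on $U$.

**Lemma 2.** Let $\varrho$ be the spectral radius of $I-J\bar A$. Put $\psi(t)=\frac12\big(t^2+\sqrt{t^4+4t^2}\big)$ for (C) and (H), and $\psi(t)=t^2$ for (M). Then $\psi(t_*)=1$ and

$$(1-o(1))\,\psi(t')\le\varrho\le\psi(t).$$

For (C) and (H), the lower bound holds for the largest eigenvalue of $J-I$. For (M) we also have $\varrho\ge t^2/2$.

*Proof.* With $v=y+z$ as above,

$$|((J-I)v,v)|\le t^2\|y\|^2+2t\|y\|\|z\|\le\tfrac12\big(t^2+\sqrt{t^4+4t^2}\big)\|v\|^2.$$

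For the lower bound, restrict the form to the plane spanned by $v$ and $Bv$, with $v$ from Lemma 1.

For (M), the relations $B^2=0$ and $\Gamma B=0$ give

$$J\bar A-I=(\Gamma-B^*B)-BB^*+\Gamma B^*.$$

This operator is block triangular with respect to $\Pi$. Hence $\varrho=\max(\|\Gamma-B^*B\|,\|B\|^2)$, and all three bounds follow from Lemma 1. ∎

## 4. Below the Threshold

**Theorem 2.** Let $0<\varepsilon<\frac12$. For every sufficiently small $\eta>0$ there are $k_0>0$ and $N_0$ such that the following holds for $0<|k|\le k_0$ and $N\ge N_0$.

(a) If $t\le1/\varepsilon$, then $F$ has exactly one root $w_*$ in $U$, and $F'(w_*)$ is positive definite.

(b) If $t\le t_*-\varepsilon$ and $w_0=0$, then $w_n\in U$ for all $n\ge1$ and $w_n\to w_*$. For (M) and (H), also $A_n\to F'(w_*)^{-1}$.

*Remark.* Part (a) shows that the root persists and remains simple when $t$ passes $t_*$.

*Proof.* Let $t\le1/\varepsilon$. By Dirichlet's theorem, $|k|\le C\delta_N\le C/N$. Hence $L$ and $L^{-1}$ are bounded by fixed powers of $1/|k|$. So are the ratios between $\|\cdot\|$, the maximum norm and the sum of the moduli of the Fourier coefficients. We fix an integer $\nu$ such that $|v|_\infty\le|k|^{-\nu}\|v\|$ and such that $|k|^{-\nu}$ is a Lipschitz constant for $F'$.

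We first follow a fixed number of steps. Consider mesh functions that have an asymptotic expansion to all orders in $k$, uniform for $t\le1/\varepsilon$ and large $N$, whose coefficients are trigonometric polynomials independent of $N$. This class is preserved by products and by substitution into $f(\xi+\cdot)$ and $W(\xi+\cdot)$. For odd functions it is also preserved by $L^{-1}$. Indeed, $L^{-1}$ costs only two powers of $k$ in the remainder, and on each coefficient it agrees with the continuous operator when $N$ is large.

We may therefore compute with formal power series, where $F'=I+O(k)$ and $A_n=I+O(k)$. Each step gains a factor $k$ in the residual. Thus, for each fixed $n\ge1$,

$$\|F(w_n)\|=O(|k|^{n+1}),\qquad|w_n-ku|_\infty=O(k^2). \tag{4.1}$$

By (3.2) and (3.4), $cI\le F'\le CI$ on $U$. Put $d_n=\|I-F'(w_n)A_n\|$ and $y_n=|k|^{-\nu}\|F(w_n)\|$. If $w_n\in U$ and $d_n,y_n\le1$, then $\|A_n\|\le C$. Taylor's formula gives, as in [6, Section 2],

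$$|w_{n+1}-w_n|_\infty\le Cy_n,\qquad y_{n+1}\le(d_n+Cy_n)y_n. \tag{4.2}$$

For (M) and (H), the identity $I-F'\cdot(2A-AF'A)=(I-F'A)^2$ gives in addition

$$d_{n+1}\le d_n^2+Cy_n. \tag{4.3}$$

For (a), take $\nu+1$ steps of (C), so that $y_n=O(k^2)$, and continue with Newton's method, for which $d_n=0$. By (4.2) the remaining steps have total length $O(k^2)$, so they converge to a root in $U$. This root is unique because $F'$ is positive definite on the convex set $U$.

For (b), Lemma 2 gives $\varrho\le\psi(t_*-\varepsilon)<1$. For (C), $d_n$ is then bounded away from 1 on $U$, and the preceding argument applies.

For (M) and (H), consider the recursion $A\mapsto2A-AJA$ started at $\bar A$. It squares the symmetric operator $I-J^{1/2}AJ^{1/2}$, whose initial norm is $\varrho$. Over a fixed number of steps, the true $A_n$ differ from these operators by $o(1)$, by (4.1) and Lemma 1. Hence there is a fixed $n\ge\nu+1$ with $d_n\le\frac14$ and $y_n=O(k^2)$. From then on, (4.2) and (4.3) show by induction that $d_n\le\frac14$, $y_{n+1}\le\frac12y_n$ and $w_n\in U$. Finally, (4.3) gives $d_n\to0$. ∎

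## 5. Above the Threshold

**Theorem 3.** Let $\varepsilon>0$. For every sufficiently small $\eta>0$ there are $k_0>0$ and $N_0$ such that the following holds for $|k|\le k_0$, $N\ge N_0$ and $t'\ge t_*+\varepsilon$.

(a) For (C), the derivative $K(w)$ of the iteration has an eigenvalue below $-1$ at every $w\in U$. For almost every $w_0$, the iterates do not converge to a point of $U$.

(b) For (M) and (H), with $w_0=0$ and $A_0=I$, either some $w_n$ with $n\ge1$ lies outside $U$, or $\|I-F'(w_n)A_n\|\to\infty$. The first alternative holds for almost all $(w_0,A_0)$, with $A_0$ symmetric, in a neighborhood of $(0,I)$ depending on $k$ and $N$.

*Remark.* No upper bound is imposed on $t$. Thus, for each fixed small $k\ne0$, the theorem applies on all sufficiently fine meshes. We do not exclude that an orbit of (M) or (H) returns to $U$ after leaving it.

For large $t$, the bound (3.2) no longer ensures that $F'$ is positive on $U$. The next lemma replaces positivity. We write $a_n=\|A_n\|$.

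**Lemma 3.** There are absolute constants $\eta_0,a_*,c>0$ with the following property. Let $0\le J\le2I$, and let $A_{n+1}=2A_n-A_nJ_nA_n$, where all operators are symmetric and

$$\|J_n-J\|\le\eta_0,\qquad a_0\ge a_*,\qquad\|J^{1/2}A_0J^{1/2}\|\ge a_0/5.$$

Then $a_n\to\infty$, and there are $b_n=o(a_n)$ such that, for large $n$ and all symmetric $J'$ with $\|J'-J\|\le\eta_0$,

$$A_nJ'A_n\ge cA_n^2-b_n^2I. \tag{5.1}$$

*Proof.* We will propagate the inequality

$$\|J^{1/2}A_nx\|\ge\vartheta_n\|A_nx\|-b_n\|x\|\quad\text{for all }x,\qquad\vartheta_n\ge\tfrac1{32},\quad b_n\ge1. \tag{5.2}$$

It implies (5.1) with $c=2^{-12}$ if $\eta_0\le2^{-12}$.

To start, let $\alpha=\|J^{1/2}A_0J^{1/2}\|$, $\hat A=A_0/\alpha$ and $X=J^{1/2}\hat AJ^{1/2}$. Fix $m\ge1$ and put $p=2^m$. As $\eta_0+1/a_*\to0$, the difference between $\alpha^{-p}A_m$ and

$$Y=-\hat AJ^{1/2}X^{p-2}J^{1/2}\hat A$$

tends to zero uniformly. Since $J^{1/2}YJ^{1/2}=-X^p$, we have $\|Y\|\ge\frac12$. Let $y=X^{p-2}J^{1/2}\hat Ax$, so that $\|Yx\|\le8\|y\|$. Splitting the spectrum of $X$ at modulus $\frac12$ gives

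$$\|J^{1/2}Yx\|=\|Xy\|\ge\tfrac12\|y\|-2^{4-p}\|x\|.$$

Choosing first $m$ and then $\eta_0$ and $a_*$, we obtain (5.2) for $n=m$, with $\vartheta_m=\frac1{16}$ and with $b_m/a_m$ as small as we wish.

Now assume (5.2) for some $n$. From (5.1) and the recursion we get

$$\|A_nx\|^2\le C\big(\|A_{n+1}x\|\,\|x\|+b_n^2\|x\|^2\big). \tag{5.3}$$

In particular $a_{n+1}\ge a_n^2/(2C)$ if $b_n/a_n$ is small. Apply (5.2) to the vector $2x-J_nA_nx$ and use (5.3). For any $0<\gamma\le1$,

$$\begin{aligned}\|J^{1/2}A_{n+1}x\|&\ge\vartheta_n\|A_{n+1}x\|-b_n(2\|x\|+3\|A_nx\|)\\&\ge(\vartheta_n-\gamma)\|A_{n+1}x\|-C\gamma^{-1}b_n^2\|x\|.\end{aligned}$$

With $\gamma=2^{m-n-6}$, the $\vartheta_n$ stay above $\frac1{32}$, and $b_{n+1}/a_{n+1}\le C2^{n-m}(b_n/a_n)^2$. If $b_m/a_m$ is small enough, induction gives $b_n/a_n\le2^{m-n}b_m/a_m$. Since $b_n\ge1$, also $a_n\to\infty$. ∎

Large operators $A_n$ need not move the iterates, because the residuals might avoid the expanding directions. We show that this is exceptional. Call an orbit of (M) or (H) *explosive* if $w_n\in U$ for all $n\ge1$, $a_n\to\infty$, and (5.1) holds for large $n$ and all $J'=F'(w)$ with $w\in U$, for some $c>0$ and $b_n=o(a_n)$.

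**Lemma 4.** For fixed $k$ and $N$, the initial states of explosive orbits form a null set among the pairs $(w_0,A_0)$ with $A_0$ symmetric.

*Proof.* Fix an explosive orbit. Constants may depend on it, and $o(\cdot)$ refers to $n\to\infty$. We have

$$cA_n^2-o(a_n^2)I\le-A_{n+1}\le CA_n^2+o(a_n^2)I. \tag{5.4}$$

Thus $a_{n+1}$ is of order $a_n^2$. Since $A_{n+1}F(w_{n+1})=w_{n+1}-w_{n+2}$ is bounded, (5.4) also gives

$$\|A_nF(w_{n+1})\|=o(a_n). \tag{5.5}$$

Order the singular values of $A_n/a_n$ by size. By (5.4), each satisfies $s_{n+1}\le Cs_n^2+o(1)$, so it either tends to zero or is eventually bounded away from zero. Let $P_n$ be the spectral projection belonging to those of the second kind. Then

$$\|(I-P_n)A_n\|=o(a_n),\qquad\|A_nx\|\ge c\,a_n\|P_nx\|.$$

By (5.1), $F'(w)$ is uniformly positive on the range of $P_n$ for $w\in U$. The recursion gives $\|(I-P_n)A_{n+1}\|=o(a_{n+1})$. Since the ranks are equal, $P_{n+1}-P_n\to0$.

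Take $m$ large, and consider a second orbit $(w_i+x_i,A_i+Y_i)$, $i\ge m$, which stays in $U$ and has $Y_m=0$. Then

$$x_{i+1}=-A_i\bar Jx_i+x_i-Y_i\bar Jx_i-Y_iF(w_i), \tag{5.6}$$

$$Y_{i+1}=2Y_i-(A_i+Y_i)J''Y_i-Y_iJ''A_i-A_i(J''-J')A_i. \tag{5.7}$$

Here $\bar J$ is the mean of $F'$ over a segment in $U$, and $J'$, $J''$ are the derivatives used by the two orbits. We choose constants $\gamma$ small, $C_1$ large and $\gamma'$ small, in this order and before $m$. We claim that the conditions

$$\|(I-P_i)x_i\|\le\gamma\|x_i\|,\qquad\|Y_i\|\le C_1a_i\|x_i\|,\qquad\|Y_iF(w_i)\|\le\gamma'a_i\|x_i\|$$

pass from $i$ to $i+1$ whenever $\|x_i\|\le\gamma'$.

The first term of (5.6) has size of order $a_i\|x_i\|$, and its component outside the range of $P_{i+1}$ is $o(a_i)\|x_i\|$. The other terms are at most $(o(1)+C\gamma')a_i\|x_i\|$. This gives the first condition and

$$c\,a_i\|x_i\|\le\|x_{i+1}\|\le Ca_i\|x_i\|. \tag{5.8}$$

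In (5.7), the first three terms are $O(a_i\|x_{i+1}\|)=o(a_{i+1})\|x_{i+1}\|$. For both methods, $\|J''-J'\|\le C\|x_{i+1}\|$. This gives the second condition and, together with (5.5), the third.

Now put $R_n=a_n^{-1/2}/(a_m\cdots a_{n-1})$, and let $x_m$ satisfy the first condition and $R_n/2\le\|x_m\|\le R_n$. The $a_n$ grow doubly exponentially. For large $n$, (5.8) therefore gives $\|x_i\|\le\gamma'$ for $i\le n$, while $\|x_{n+1}\|$ exceeds the diameter of $U$. So none of these orbits stays in $U$.

Let $\mathcal S$ be the closed set of states whose orbits stay in $U$. We have shown that $w_m$ is not a density point of the section $\{w:(w,A_m)\in\mathcal S\}$. By the theorems of Lebesgue and Fubini, the states of $\mathcal S$ with this property form a null set. One step of the method is an analytic map whose derivative is invertible at $A=0$. Hence preimages of null sets under its iterates are null, and the lemma follows. ∎

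*Proof of Theorem 3.* Let $T$ be a large absolute constant. We begin with (b), and show that every orbit which starts near $(0,I)$ and has $w_n\in U$ for all $n\ge1$ is explosive.

Suppose that $t\le T$. Then $F'\ge cI$ on $U$, so (5.1) holds with $b_n=0$, and $A_{n+1}\le2A_n$ for $n\ge1$. By Lemma 2, $\varrho$ exceeds 1 by a fixed amount. The identity

$$J^{1/2}(2\bar A-\bar AJ\bar A)J^{1/2}=I-(I-J^{1/2}\bar AJ^{1/2})^2$$

shows that $2\bar A-\bar AJ\bar A$ has a negative eigenvalue bounded away from zero. The successor of the starting operator therefore has a negative eigenvalue, and $a_n\to\infty$.

Suppose that $t>T$. We replace each $A$ by $\Sigma^{1/2}A\Sigma^{1/2}$ and each derivative $J'$ by $\Sigma^{-1/2}J'\Sigma^{-1/2}$. This preserves the recursion. The transformed $J$ lies between $0$ and $2I$, because $\|B\Sigma^{-1/2}\|\le1$. The transformed $\bar A$ has norm at most $2(1+t^2)$. By (3.3), it differs from the transformed starting operator by $o(1)(1+t^2)$.

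The number $\|J^{1/2}\bar AJ^{1/2}\|$ is the spectral radius of $J\bar A$, so the transformation leaves it unchanged. It is at least $1+t^2$ for (H), and at least $t^2/2-1$ for (M) by Lemma 2. By (3.2), Lemma 3 applies when $T$ is large. Transforming back, and using $I\le\Sigma\le(1+t^2)I$, we see that the orbit is explosive.

On an explosive orbit, (5.1) gives $\|F'(w_n)A_n\|\ge(c-o(1))a_n\to\infty$. Together with Lemma 4, this proves (b).

For (a), $F'(w)$ has an eigenvalue above 2 at every $w\in U$. This follows from Lemma 2 if $t\le T$, and from (3.2) on the range of $\Pi$ if $t>T$.

The rest is a standard argument, compare [7]. At a root in $U$, let $P$ project on the eigenvalues of $K$ of largest modulus. In a small ball around the root, a difference of two orbits that lies in the cone $\|Px\|\ge\|(I-P)x\|$ remains there and grows geometrically. The set of points whose orbits stay in the ball thus meets each line in a fixed direction at most once, and is null. Finitely many such open balls cover the roots in $U$.

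It remains to see that preimages of null sets are null, which holds if $\det K(w)\not\equiv0$. The values of $w$ can be chosen freely at one point of each pair $\xi\ne-\xi$, so it suffices that $\det W\not\equiv0$. By the Cauchy–Binet formula, $\det W$ is a sum of nonzero multiples of $\prod\cos(l_i\cdot\theta)$, over the bases $l_1,\dots,l_d$ formed from frequencies of $V$. Take a generic linear form and choose the signs of the frequencies so that it is positive on them. The basis of greatest total weight is unique, and its frequency $l_1+\dots+l_d$ cannot cancel. ∎

## 6. The Two Discs

Hald's example is (1.1) with $\omega=(\sqrt2,1)$ and

$$V=-r_1\cos\theta_1-r_2\cos\theta_2-r_1r_2\cos(\theta_1-\theta_2),$$

where $r_1=0.2$, $r_2=0.3$ and $\mathcal I=\operatorname{diag}(r_1/4.08,\ r_2/1.21)$. Formula (2.1) gives

$$2G\approx\begin{pmatrix}18.78&-10.46\\-2.07&3.53\end{pmatrix},\qquad g\approx10.04.$$

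**Corollary.** For the two discs, let $N\to\infty$ through powers of two. The threshold for $|k|$, in the sense of Theorems 2 and 3, is asymptotic to

$$\frac{\delta_N}{\sqrt{2g}}\approx0.223\,\delta_N\quad\text{for (C) and (H)},\qquad\frac{\delta_N}{\sqrt g}\approx0.316\,\delta_N\quad\text{for (M)},$$

and $\delta_N$ is of order $1/N$.

*Proof.* The smallest divisor belongs to $j=(q,-p)$, where $p/q$ is the last convergent of $\sqrt2$ with $p\le N/2$. Since $p^2-2q^2=\pm1$, we have $\delta_N=1/(p+q\sqrt2)$, which is of order $1/N$.

We check that $\delta_N=\delta_N'$ for $N=2^{a+1}$ with $a\ge4$. Here $R=1$ and $p$ is odd, so only $p=2^a-1$ must be excluded. The plus sign would give $q^2=2^a(2^{a-1}-1)$, whose odd factor is $3$ modulo $4$. The minus sign would give $(q-1)(q+1)=2^a(2^{a-1}-1)$. Then $q\equiv\pm1$ modulo $2^{a-1}$, although $2^{a-1}+1<q<2^a-1$. Both are impossible. ∎

Table 1 compares these values with Hald's sufficient condition $k<\delta_N^2/6.12$, under which (C) converges from every initial guess.

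**Table 1.** Leading-order thresholds for $k$

| $N$ | $\delta_N$ | Hald's condition | (C) and (H) | (M) |
|---|---|---|---|---|
| 4 | 0.414 | 0.028 | 0.092 | 0.131 |
| 8 | 0.172 | 0.0048 | 0.038 | 0.054 |
| 16, 32 | 0.0711 | 0.00083 | 0.016 | 0.022 |
| 64 | 0.0294 | 0.00014 | 0.0066 | 0.0093 |
| 128 | 0.0122 | 0.000024 | 0.0027 | 0.0038 |

The theorems are asymptotic, and for $N\le16$ the smallest divisor lies next to the edge of the box. The last two columns are therefore an illustration and not proved bounds. They nevertheless agree with every outcome reported in [6]. The value $k=0.01$ lies below all thresholds for $N\le16$, although for $N=16$ it is twelve times Hald's bound. The value $k=0.025$ lies below all thresholds for $N=4$ and $8$, and above all of them for $N=16$. The table also suggests that the computation with $k=0.01$ would become unstable at $N=64$.
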